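# Growth Conditions and Linear Convergence for Possibly Inconsistent Convex Feasibility Problems under Random Rigid Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear rates for projection methods on inconsistent convex feasibility problems rest on growth conditions that are usually assumed rather than verified. We prove that these conditions hold for almost every placement of arbitrary compact convex sets, with polynomial constants. If each of $m$ sets in a ball of radius $R$ in $\mathbb R^n$ undergoes a random rigid motion of scale $\sigma$, then the quadratic growth constant $\gamma$ of the proximity function satisfies $\mathbb P(\gamma<\eta)\le\operatorname{poly}(n,m,R,1/\sigma)\,\eta\log(2/\eta)$. The order in $\eta$ is optimal, and random translations alone do not suffice. As a consequence, cyclic and parallel projections converge linearly almost surely, whether or not the sets intersect, and their expected iteration count is polylogarithmic in the inverse tolerance. For inconsistent problems we also obtain the Bregman distance growth condition for nonsmooth kernels. Finally, a stochastic Bregman projection method computes the regularized least-squares solution in polynomial smoothed time with logarithmic dependence on the accuracy.

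## 1 Introduction

Given closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$, the convex feasibility problem (CFP) is to
$$\text{find } x\in C=\cap_{i=1}^m C_i. \tag{1}$$
Errors in the data often make $C$ empty. One then minimizes the proximity function
$$F(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\tfrac12\operatorname{dist}(x,C_i)^2, \tag{2}$$
whose minimum value and minimizer set are denoted by $\bar F$ and $\bar X$. With $P_i$ the projection onto $C_i$, the two classical methods iterate
$$T_{\rm par}=\frac1m\sum_{i=1}^mP_i\qquad\text{or}\qquad T_{\rm cyc}=P_m\cdots P_1 .$$
For compact sets, the first converges to a point of $\bar X$ [2] and the second approaches a limit cycle [3]; see [4] for a survey.

Zhang, Chen, Wang and Zhang [1] recently used a strongly convex kernel $\psi$ to select a solution through the bilevel problem
$$\min\psi(x)\quad\text{s.t.}\quad x\in\bar X. \tag{3}$$
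Their stochastic block Bregman projection (SBBP) method samples a block $J_k$ of $\tau$ indices and sets
$$x_{k+1}^*=x_k^*-\frac{t_k}{\tau}\sum_{i\in J_k}\nabla f_i(x_k),\qquad x_{k+1}=\nabla\psi^*(x_{k+1}^*). \tag{4}$$
Their linear rates toward $\bar X$ assume the Bregman distance growth condition (BDGC)
$$F(x)-\bar F\ge\gamma_\psi\inf_{z\in\bar X}D_\psi^{x^*}(x,z)\qquad\text{for all }x\text{ and }x^*\in\partial\psi(x). \tag{5}$$
The appeal of (5) is that it makes sense when $C=\emptyset$. However, the examples in [1] verify it only for consistent problems. Convergence to the solution of (3) in the inconsistent case is left open there.

The underlying question, when projection methods converge linearly on sets that do not meet, was raised for cyclic projections by Bauschke, Borwein and Lewis [5]. For consistent problems, linear regularity suffices and follows from a Slater condition [6, 7]. For inconsistent problems there are positive results for special sets, such as affine [5] or strongly convex ones [3]. General results assume an error bound [8, 9]. Cycles pose an additional difficulty, since for $m\ge3$ they have no variational characterization [10].

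It is therefore natural to ask what happens for typical data. For semi-algebraic data, generic translations give transversal intersections [11], and generic linear perturbations of the objective give quadratic growth [12]. Dykstra's algorithm converges linearly for $C^{1,1}$-cone reducible sets under a relative interior condition and a genericity condition [13]. In the smoothed analysis of Spielman and Teng [14], polynomial bounds are known for the perceptron [15] and for error bounds of matrix games [16]. For general cones, the distance to ill-posedness has been analyzed on average [17]. In convex geometry, a theorem of Schneider [18, Section 2.3], which builds on [19], implies that two disjoint convex bodies have a unique nearest pair for almost every rotation. It gives no rate of growth.

These results do not yield (5) for general inconsistent problems. A linear perturbation of $F$ is no longer a proximity function of the form (2), and the failure of (5) can persist under all small translations (Example 1). We show that small rotations remove this obstruction for all compact convex sets, with no assumption on their curvature, smoothness, interior or algebraic description.

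### 1.1 Contributions

- **Growth without regularity assumptions.** After a random rigid motion of each set, the quadratic growth constant has lower tail $O(\eta\log(2/\eta))$ with a polynomial prefactor (Theorem 1). This order is attained (Example 2). For inconsistent problems, the minimizer is unique and (5) holds also for nonsmooth kernels (Theorem 2).
- **Linear convergence to limit cycles.** The same tail bound holds for the contraction rate of $T_{\rm cyc}$, for any number of sets. Both classical methods reach relative residual $\varepsilon$ in an expected $O(\log^3(1/\varepsilon))$ iterations (Theorem 3).
- **The bilevel problem.** On almost every inconsistent instance, SBBP with diminishing stepsizes converges to the solution of (3) (Proposition 2). A variant with memory finds this solution at a linear rate, without knowing whether the problem is consistent (Theorem 4).

The main step concerns the torque that the residual exerts on a rotating set. Up to a linear term, this torque is a monotone function of the angle. This holds for cycles as well as for minimizers, so a one-dimensional maximal inequality applies to both. The idea of varying one random parameter at a time comes from the isolating lemma [20].

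### 1.2 Organization

Section 2 collects the tools. Section 3 describes the model, a geometric reformulation and the algorithm. Section 4 states the main results, and Section 5 treats linear and split feasibility problems. Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean and $[m]=\{1,\dots,m\}$. For $y=(y_1,\dots,y_m)\in(\mathbb R^n)^m$, let $\bar y=\frac1m\sum_iy_i$ and $\Pi y=(y_i-\bar y)_{i\in[m]}$. Thus $\Pi$ is the orthogonal projection onto $H=\{y:\bar y=0\}$, which has dimension $N=n(m-1)$. We have $\|y\|^2=m\|\bar y\|^2+\|\Pi y\|^2$, and the Cauchy–Schwarz inequality gives
$$\|\Pi y\|^2\le\sum_{i=1}^m\|y_i-y_m\|^2\le\frac{m^2}2\sum_{i=2}^m\|y_i-y_{i-1}\|^2. \tag{6}$$

### 2.2 Convex analysis tools

We use the following standard facts [21, 22]. Each $f_i$ is convex, and $\nabla f_i=I-P_i$ is 1-Lipschitz. The projection onto a closed convex set has, almost everywhere, a symmetric derivative with eigenvalues in $[0,1]$. A variational inequality with a continuous strongly monotone operator on a nonempty compact convex set has exactly one solution.

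For a Lipschitz map $\mathcal J:H\to H$, a Borel set $Y$ and a Borel function $g\ge0$, the area formula gives
$$\int_{\mathcal J(Y)}g\le\int_Y(g\circ\mathcal J)\,|\det D\mathcal J|,$$
with equality if $\mathcal J$ is injective.

### 2.3 Bregman distance tools

Let $\psi:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex. For $x^*\in\partial\psi(x)$, set
$$D_\psi^{x^*}(x,z)=\psi(z)-\psi(x)-\langle x^*,z-x\rangle=\psi^*(x^*)-\langle x^*,z\rangle+\psi(z).$$
This is at least $\frac\mu2\|x-z\|^2$. Since $\nabla\psi^*$ is $1/\mu$-Lipschitz, the update $x_+^*=x^*-tg$, $x_+=\nabla\psi^*(x_+^*)$ satisfies
$$D_\psi^{x_+^*}(x_+,z)\le D_\psi^{x^*}(x,z)-t\langle g,x-z\rangle+\frac{t^2}{2\mu}\|g\|^2. \tag{7}$$

### 2.4 Probability results

The next two lemmas are forms of the Hardy–Littlewood maximal inequality. The second is a quantitative relative of Alexandrov's theorem. In both, $0<\varsigma\le1$.

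**Lemma 1.** *Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing, with $\varphi(s+h)-\varphi(s)\le\kappa(1+h)$ for all $s$ and all $h>0$. Put*
$$\varphi^\sharp(s)=\sup_{h\ne0}\frac{\varphi(s+h)-\varphi(s)}h .$$
*If $\xi$ has a unimodal density bounded by $1/\varsigma$, then $\mathbb P(\varphi^\sharp(\xi)>M)\le80\kappa/(\varsigma M)$ for all $M>0$.*

**Lemma 2.** *Let $g:\mathbb R^q\to\mathbb R$ be convex, with $\|x^*-y^*\|\le\kappa(1+\|x-y\|)$ whenever $x^*\in\partial g(x)$ and $y^*\in\partial g(y)$. Let $\xi$ be Gaussian with covariance $\varsigma^2I$ and any mean. With probability at least $1-\delta$, $g$ is differentiable at $\xi$ and*
$$g(\xi+w)\le g(\xi)+\langle\nabla g(\xi),w\rangle+\frac{40q^2\kappa}{\varsigma\delta}\|w\|^2\qquad\text{for all }w.$$

## 3 The proposed framework

### 3.1 The smoothed model

**Assumption 1.** Let $n,m\ge2$, $R\ge1$ and $0<\sigma\le1$. Let $K_1,\dots,K_m$ be arbitrary nonempty compact convex subsets of $\{x\in\mathbb R^n:\|x\|\le R\}$, and let
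$$C_i=U_iK_i+u_i .$$
All $U_i$ and $u_i$ are independent, and $u_i\sim\mathcal N(0,\sigma^2I)$. With respect to Haar measure on $SO(n)$, the rotation $U_i$ has density proportional to $\exp(-\|U-I\|_F^2/(2\sigma^2))$.

This is the Gaussian density restricted to rigid motions. It preserves the shape of each set and the availability of its projection, and it concentrates at the identity as $\sigma\to0$.

**Assumption 2.** The kernel $\psi:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with $\min\psi=\psi(0)=0$. Its subgradients satisfy $\|x^*-y^*\|\le L_\psi(1+\|x-y\|)$.

Differentiability is not required. The sparse kernel $\lambda\|x\|_1+\frac12\|x\|^2$ qualifies with $\mu=1$ and $L_\psi=1+2\lambda\sqrt n$.

For a failure probability $\delta\in(0,1)$, the symbol $\mathfrak p$ denotes a fixed power of $nmRL_\psi/(\mu\sigma\delta)$. The exponent is absolute and may change between occurrences. The factor $L_\psi/\mu\ge1$ is dropped when no kernel is involved.

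### 3.2 Reformulation by contacts

We work in Pierra's product space [23]. Define
$$Z=\prod_{i=1}^mU_iK_i,\qquad E=\Pi Z\subset H,\qquad v=-\Pi u\sim\mathcal N(0,\sigma^2I_H).$$
The variables $U=(U_i)$, $v$ and $\bar u$ are independent. The problem is consistent if and only if $v\in E$. Interiors, boundaries and normal cones of $E$ are taken in $H$.

**Definition 1.** A *contact* is a pair $(e,d)$ with $e\in E$ and $d\in N_E(e)$. Let $\hat z$ be the point of least norm in $\{z\in Z:\Pi z=e\}$, and put
$$\Phi_d(y)=-\langle d,y\rangle+\|\Pi y\|^2 .$$
The *modulus* $c(e,d)$ is the largest $c\in[0,1]$ such that $\Phi_d(z-\hat z)\ge c\|z-\hat z\|^2$ for all $z\in Z$.

Since $d\in H$ and $Z$ is a product,
$$\langle d_i,z_i-\hat z_i\rangle\le0\qquad(z\in Z,\ i\in[m]). \tag{8}$$
Hence $\Phi_{\ell d}\le\ell\Phi_d$ on $Z-\hat z$ for $\ell\ge1$, and so
$$c(e,\ell d)\le\ell\,c(e,d). \tag{9}$$

Let $(Sy)_i=y_{i-1}$ with cyclic indices, and let $B$ be either $I$ or $I-S$, acting on $H$. Using (6) and the fact that $S$ is an isometry, we have in both cases
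$$\langle Bw,w\rangle\ge\tfrac12\|Bw\|^2,\qquad\|B\|\le2,\qquad\|B^{-1}\|\le m. \tag{10}$$
In particular, $B$ is strongly monotone. We attach two kinds of contact to $v$.

- The *outer contact* is the unique contact with $d=B(v-e)$. It has $d=0$ exactly when $v\in E$. For $B=I$ it describes the least-squares solution. For $B=I-S$, the points $\hat p=\hat z+u$ satisfy $d_i=\hat p_{i-1}-\hat p_i$. By (8), $\hat p_i=P_i\hat p_{i-1}$, so $\hat p$ is a cycle.
- For $v\in\operatorname{int}E$, the *inner contact* consists of a measurably chosen nearest point $e$ of $\partial E$ and $d=e-v$. It is a contact because the ball of radius $\|d\|$ about $v$ lies in $E$ and touches $\partial E$ at $e$.

The *growth constant* $\gamma$ is the largest number in $[0,1]$ such that
$$F(x)-\bar F\ge\frac\gamma2\operatorname{dist}(x,\bar X)^2\qquad\text{for all }x\in\mathbb R^n .$$

**Lemma 3.** *(a) Let $v\notin E$, let $(e,d)$ be its outer contact for $B=I$, and let $\hat x$ be the mean of the blocks of $\hat z+u$. Then $\bar F=F(\hat x)=\|d\|^2/(2m)$ and*
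$$F(x)-\bar F\ge\tfrac14c(e,d)\|x-\hat x\|^2\qquad\text{for all }x.$$

*(b) Let $v\in\operatorname{int}E$ have inner contact $(e,d)$. Then*
$$\gamma\ge\max\Big\{\frac{c(e,d)}{48},\ \frac{\|d\|^2}{8mR^2}\Big\}.$$

### 3.3 The proposed method

To obtain a linear rate for (3) with single-set updates, we add one stored vector per set to (4).

**Algorithm 1** (stochastic Bregman projections with memory). The input is an iteration budget $k$.

1. For each mode $a\in\{0,1\}$, set $x^*=x=0$, $q_1=\dots=q_m=0$ and $t=\mu/12$. Repeat the following $k$ times, and call the final point $x^{(a)}$:
   - draw $i\in[m]$ uniformly and compute $q^+=\nabla f_i(x+aq_i)$;
   - update $x^*\leftarrow x^*-t\,\big(q^+-q_i+(1-a)\bar q\big)$;
   - update $q_i\leftarrow q^+$ and $x\leftarrow\nabla\psi^*(x^*)$.
2. Return $x^{(1)}$ if $F(x^{(1)})\le1/k$, and return $x^{(0)}$ otherwise.

The algorithm uses $2k+m$ projections onto single sets. Its two updates are known. Mode 0 is SAGA [24] in mirror form. Mode 1 is proximal dual coordinate ascent [25], a randomized form of Dykstra's method. What is new is the guarantee for arbitrary convex sets.

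## 4 Convergence analysis

Assumption 1 holds throughout this section, except in Example 1.

### 4.1 The key estimate

Rotations control the modulus when the residual $d$ is not small.

**Lemma 4.** *Let $(e,d)$ be the outer contact for either choice of $B$. For $0<\rho\le1$ and $\eta>0$,*
$$\mathbb P\big(\|d\|\ge\rho,\ c(e,d)<\eta\big)\le\frac{\Lambda_0\eta}{\rho^2},\qquad\Lambda_0=\frac{5000R^2m^4n^5}{\sigma}.$$
*The same bound holds if the covariance of $v$ is multiplied by $1+1/N$.*

Dilating the residual and using the randomness of $v$ removes the factor $\rho^{-2}$. The same argument covers inner contacts. Put $\rho_0=\sigma/(2m\sqrt N)$.

**Proposition 1.** *Consider either the outer contact, for either $B$, on the event $\mathcal O=\{v\notin E\}$, or the inner contact on the event $\mathcal O=\{v\in\operatorname{int}E,\ \|d\|\le\rho_0\}$. There is an absolute constant $c_1$ such that, for $0<\eta\le1$,*
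$$\mathbb P(\mathcal O,\ \|d\|\le\eta\rho_0)\le3\eta, \tag{11}$$
$$\mathbb P(\mathcal O,\ c(e,d)<\eta)\le c_1R^2m^7n^6\sigma^{-3}\,\eta\log(2/\eta). \tag{12}$$

### 4.2 The growth condition

Let $\Lambda=c_2R^2m^9n^6\sigma^{-3}$, where $c_2$ is a sufficiently large absolute constant.

**Theorem 1** (quadratic growth). *For every choice of $K_1,\dots,K_m$ and every $0<\eta\le1$,*
$$\mathbb P(\gamma<\eta)\le\Lambda\,\eta\log(2/\eta).$$
*Moreover, almost surely either $C\ne\emptyset$ or $\bar X$ is a single point.*

If $\nabla\psi$ is $L$-Lipschitz, this gives (5) with $\gamma_\psi=\gamma/L$. In the inconsistent case, smoothness of the kernel is not needed.

**Theorem 2** (Bregman distance growth). *Let Assumption 2 hold. With probability at least $1-\delta$, either $C\ne\emptyset$, or $\bar X=\{\hat x\}$ and (5) holds with $\gamma_\psi=1/(\mu\mathfrak p)$.*

For two sets at distance $h$, we have $\bar F=h^2/8$, and $\bar X$ consists of the midpoints of the nearest pairs. This is used in the next two examples.

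**Example 1** (translations do not suffice). Let
$$K_1=[-2,2]\times\{-1\},\qquad K_2=\{(s,r):0\le s\le1,\ 1+s^4\le r\le2\}.$$
Translate these sets by any vectors of norm at most $1/4$, without rotating them. Their distance $h$ lies in $[3/2,5/2]$, and their nearest pair is unique.

Take the point of the curved boundary with parameter $s$ and its projection onto $C_1$. Their midpoint $x$ satisfies $F(x)\le(h+s^4)^2/8$ and $\operatorname{dist}(x,\bar X)\ge s$. Hence $\gamma=0$ for all these translations. Alternating projections obey $s_k-s_{k+1}=4s_{k+1}^3(h+s_{k+1}^4)$ and converge sublinearly.

**Example 2** (the tail is sharp). Let $K_1=K_2=[-1,1]\times\{0\}$ and fix $\sigma$. In the frame of $C_1$,
$$C_2=\{(a,b)+s(\cos\alpha,\sin\alpha):0\le s\le2\},$$
where $(a,b,\alpha)$ has a continuous positive density. Suppose that $-1<a<0$ and $0<\alpha\le b\le1$. Then $\bar X=\{(a,b/2)\}$.

The point $x=(a+\cos\alpha,(b+\sin\alpha)/2)$ satisfies $F(x)-\bar F\le3b\alpha/8$ and $\operatorname{dist}(x,\bar X)\ge1/2$. Thus $\gamma\le3b\alpha$. Integrating over $\sqrt\eta\le b\le1$ and $0<\alpha<\eta/(3b)$ gives
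$$\mathbb P(\gamma<\eta)\ge c_\sigma\,\eta\log(1/\eta)\qquad\text{for some }c_\sigma>0.$$

### 4.3 Convergence of cyclic and parallel projections

Let $T$ be $T_{\rm par}$ or $T_{\rm cyc}$. Let $\theta$ be the largest number in $[0,1]$ such that
$$(1+\theta)\operatorname{dist}(Tx,\operatorname{Fix}T)^2\le\operatorname{dist}(x,\operatorname{Fix}T)^2\qquad\text{for all }x.$$
Let $k_\varepsilon$ be the supremum, over all starting points $x$, of the first $k$ with
$$\|T^{k+1}x-T^kx\|\le\varepsilon\operatorname{dist}(x,\operatorname{Fix}T).$$

**Theorem 3** (linear convergence). *For both operators the following hold.*

*(a) For $0<\eta\le1$, $\mathbb P(\theta<\eta)\le\Lambda\eta\log(2/\eta)$. Almost surely, the iterates converge linearly from every starting point, and the fixed point is unique if $C=\emptyset$.*

*(b) For $0<\varepsilon\le1$, $\mathbb E\,k_\varepsilon=O\big(\Lambda\log^3(2m/\varepsilon)\big)$, with an absolute implied constant.*

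### 4.4 Convergence to the bilevel solution

Let $\hat x$ be the solution of (3). We first consider (4) itself. As in [1], $J_k$ is independent of the past and $\mathbb P(i\in J_k)=\tau/m$.

**Proposition 2.** *Let Assumption 2 hold. For almost every instance with $C=\emptyset$, there is $\gamma_\psi>0$ such that SBBP with deterministic stepsizes $0<t_k\le\mu/2$ satisfies*
$$\mathbb E D_\psi^{x_{k+1}^*}(x_{k+1},\hat x)\le\Big(1-\frac{\gamma_\psi t_k}2\Big)\mathbb E D_\psi^{x_k^*}(x_k,\hat x)+\frac{\bar F}\mu t_k^2 .$$
*Here the expectation is over the blocks. In particular, $x_k\to\hat x$ in mean square if $t_k\to0$ and $\sum_kt_k=\infty$.*

**Remark 1.** For $\tau=1$ and lower bounds zero, the Polyak ratio $f_i/\|\nabla f_i\|^2$ equals $1/2$, as noted in [26]. Give it the same value when $f_i=0$. The DecmSPS rule of [1] then becomes $t_k=\lambda_k\min\{\mu/2,\gamma_b/\lambda_0\}$ in the notation of that paper. Proposition 2 covers it when $\lambda_k\le1$.

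**Theorem 4** (smoothed complexity of the bilevel problem). *Let Assumption 2 hold and let $0<\varepsilon\le1$. For every $k\ge\mathfrak p\log(2/\varepsilon)$, the output of Algorithm 1 is within distance $\varepsilon$ of $\hat x$ with probability at least $1-\delta$. The probability is over the instance and the sampled indices.*

## 5 Application examples

The sets in the applications of [1] are unbounded. Truncation extends the growth estimates to them.

**Corollary 1.** *In Assumption 1, let the $K_i$ instead be arbitrary closed convex sets that meet $\{\|x\|\le R\}$. With probability at least $1-\delta$, the following hold whenever $F$ has a minimizer of norm less than $R$.*

*(a) $F(x)-\bar F\ge\operatorname{dist}(x,\bar X)^2/\mathfrak p$ for all $\|x\|\le R$.*

*(b) If $C=\emptyset$, the minimizer is unique. For a given kernel satisfying Assumption 2, (5) then holds for $\|x\|\le R$ with $\gamma_\psi=1/(\mu\mathfrak p)$.*

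### 5.1 The linear feasibility problems

Let each $K_i$ be $\{x:\langle a_i,x\rangle\le b_i\}$ or $\{x:\langle a_i,x\rangle=b_i\}$, with $\|a_i\|=1$ and $|b_i|\le R$. The model replaces $a_i$ by $U_ia_i$ and adds $\mathcal N(0,\sigma^2)$ noise to $b_i$. For inconsistent systems and the sparse kernel, Corollary 1 gives the BDGC on the ball with a polynomial constant. Unlike the constant for consistent equations in [1, Example 2], it involves no minimum over submatrices and no smallest nonzero entry of $\hat x$.

### 5.2 The split feasibility problems

Let $K_i=\{x:A_ix\in Q_i\}$, where $A_i$ has orthonormal rows and $Q_i$ is closed and convex with $\operatorname{dist}(0,Q_i)\le R$. Then
$$\operatorname{dist}(x,C_i)=\operatorname{dist}\big(A_iU_i^T(x-u_i),Q_i\big).$$
Thus (2) is the split feasibility objective of [1] for the perturbed data. Corollary 1 applies with constants that do not depend on the shapes of the $Q_i$.

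## 6 Conclusion

Small random rigid motions give arbitrary compact convex sets the regularity that projection methods need for linear convergence, whether or not the sets intersect. This covers least-squares solutions, limit cycles and the bilevel problem, and the tail bound for the growth constant has the optimal order.

The guarantees concern the perturbed instance. They do not determine which minimizer SBBP selects on the exceptional inconsistent instances that have several. For nonsmooth kernels we prove (5) only when $C=\emptyset$, and Theorem 4 handles the consistent case through the dual problem. The exponents of $n$, $m$ and $1/\sigma$ have not been optimized.

## Appendix A. The proofs in Sections 2 and 3

### The proof of Lemma 1

We may assume $M\ge2\kappa$. Quotients with $|h|\ge1$ are then at most $M$. So each $s\in[j,j+1]$ with $\varphi^\sharp(s)>M$ lies in a closed interval $I\subset[j-1,j+2]$ on which $\varphi$ increases by more than $M|I|$.

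Disjoint intervals of this kind have total length at most $4\kappa/M$. By the Vitali covering lemma, these points $s$ form a set of measure at most $20\kappa/M$.

Let $p$ be the density of $\xi$. Apart from three unit intervals around the mode, the supremum of $p$ on $[j,j+1]$ is at most its integral over the adjacent interval nearer the mode. Hence
$$\sum_{j\in\mathbb Z}\sup_{[j,j+1]}p\le1+3/\varsigma\le4/\varsigma .$$
Multiplying the two bounds proves the claim. ∎

### The proof of Lemma 2

Put $M=80q\kappa/(\varsigma\delta)$. For each $j$, condition on the other coordinates of $\xi$ and apply Lemma 1 to the right derivative of $g$ along the $j$th unit vector $\mathbf e_j$. Let $b_j$ be this derivative at $\xi$. After integration, with probability at least $1-\delta$,
$$g(\xi+h\mathbf e_j)\le g(\xi)+b_jh+Mh^2/2\qquad\text{for all }h\in\mathbb R\text{ and all }j.$$
Write $w=\frac1q\sum_jqw_j\mathbf e_j$. Convexity gives $g(\xi+w)\le g(\xi)+\langle b,w\rangle+qM\|w\|^2/2$. This inequality forces $\partial g(\xi)=\{b\}$. ∎

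### The proof of Lemma 3

Orthogonal decomposition gives
$$2mF(x)=\min_{z\in Z}\big\{\|\Pi z-v\|^2+m\|x-\bar z-\bar u\|^2\big\}. \tag{13}$$

(a) Here $e=P_E(v)$ and $d=v-e$, so $2m\bar F=2mF(\hat x)=\|d\|^2$. Let $z$ attain the minimum in (13), and put $y=z-\hat z$ and $c=c(e,d)$. By (8) and Definition 1,
$$\begin{aligned}2m(F(x)-\bar F)&=-2\langle d,y\rangle+\|\Pi y\|^2+m\|x-\hat x-\bar y\|^2\\&\ge cm\|\bar y\|^2+m\|x-\hat x-\bar y\|^2\ \ge\ \tfrac12cm\|x-\hat x\|^2 .\end{aligned}$$

(b) Put $\rho=\|d\|$ and $Z^r=\{z\in Z:\|\Pi z-v\|\le r\}$, and let $\Delta$ be the diameter of $Z^\rho$. Then $2\rho\le\Delta\le2R\sqrt m$. For $z\in Z^\rho$ we have $\|\Pi(z-\hat z)\|\le2\rho$, so $\Phi_d(z-\hat z)\le6\rho^2$. Therefore
$$\rho^2/\Delta^2\ge\max\{c(e,d)/24,\ \rho^2/(4mR^2)\}. \tag{14}$$

We now localize Robinson's error bound argument [27]. Let $z\in Z$ and $r=\|\Pi z-v\|$. We claim that some $z^0\in Z^0$ satisfies $\|z-z^0\|\le r\Delta/\rho$. This is clear for $r=0$.

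- If $0<r\le\rho$, choose $z'\in Z$ with $\Pi z'=v-\rho(\Pi z-v)/r$. Both $z$ and $z'$ lie in $Z^\rho$, and $z^0=(\rho z+rz')/(\rho+r)$ works.
- If $r>\rho$, any $z^0\in Z^0$ works, because $z^0+(\rho/r)(z-z^0)\in Z^\rho$.

Apply the claim to the minimizer $z$ in (13), and put $y=z-z^0$. All blocks of $z^0+u$ equal one point $x^0\in C$. Hence
$$2mF(x)\ge\frac{\rho^2}{\Delta^2}m\|\bar y\|^2+m\|x-x^0-\bar y\|^2\ge\frac{m\rho^2}{2\Delta^2}\|x-x^0\|^2 .$$
So $\gamma\ge\rho^2/(2\Delta^2)$, and (14) finishes the proof. ∎

## Appendix B. The proofs in Sections 4 and 5

### The proof of Lemma 4

Condition on $v$ and put
$$G=2(\|v\|+R\sqrt m),\qquad\kappa=4R^2+GR,\qquad M=\frac{\rho^2}{19m^2n^2\eta}.$$
By (10), $\|d\|\le G$ for every $U$. We show that the conditional probability in question is at most
$$80mn^2\kappa/(\sigma M). \tag{15}$$
This suffices. Indeed, for either covariance $\mathbb E\|v\|\le\sqrt{nm}$, so $\mathbb E\kappa\le3R^2nm$, and the expectation of (15) is at most $\Lambda_0\eta/\rho^2$. We may assume $M\ge\kappa$, since otherwise (15) exceeds 1.

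Fix $i\in[m]$ and coordinates $j<j'$. Define the skew operator $W$ on $(\mathbb R^n)^m$ by
$$(Wy)_{i,j}=y_{i,j'},\qquad(Wy)_{i,j'}=-y_{i,j},$$
with all other entries zero. Then $\Omega_h=\exp(hW)$ rotates the $i$th block in one coordinate plane, and
$$\|Wy\|\le\|y_i\|,\qquad\|\Omega_hy-y\|\le|h|\,\|y_i\|,\qquad\|\Omega_hy-y-hWy\|\le\tfrac12h^2\|y_i\|. \tag{16}$$

*Step 1: monotonicity of the torque.* Fix $U$. Let $d(s)$ and $z(s)$ be the vectors $d$ and $\hat z$ of the outer contact of $v$ when $Z$ is replaced by $\Omega_sZ$. Define
$$\omega(s)=\langle d(s),Wz(s)\rangle,\qquad\varphi(s)=\omega(s)+\kappa s.$$
Fix $s$ and $h$. Write $(d,\hat z)$ for the pair at $s$ and $(d',z')$ for the pair at $s+h$. Since $\Omega_h\hat z\in\Omega_{s+h}Z$ and $\Omega_{-h}z'\in\Omega_sZ$, (8) gives
$$\Gamma=\langle d',z'-\Omega_h\hat z\rangle\ge0,\qquad\Gamma'=\langle d,\hat z-\Omega_{-h}z'\rangle\ge0 .$$
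By (16),
$$\begin{aligned}\Gamma+\Gamma'&\le\langle d'-d,z'-\hat z\rangle+h\langle d,Wz'\rangle-h\langle d',W\hat z\rangle+GRh^2\\&=\langle d'-d,z'-\hat z\rangle+h\big(\omega(s+h)-\omega(s)\big)-h\langle d'-d,W(z'+\hat z)\rangle+GRh^2 .\end{aligned}$$
We have $d'-d=-B\Pi(z'-\hat z)$, so the first term is at most $-\frac12\|d'-d\|^2$ by (10). The third term is at most $2R|h|\,\|d'-d\|\le\frac14\|d'-d\|^2+4R^2h^2$. Thus
$$\Gamma+\tfrac14\|d'-d\|^2\le h\big(\varphi(s+h)-\varphi(s)\big). \tag{17}$$
In particular, $\varphi$ is nondecreasing. Since $|\omega|\le GR$, we also have $\varphi(s+h)-\varphi(s)\le2\kappa(1+h)$ for $h>0$.

*Step 2: consequence of a bounded slope.* Suppose that $\varphi^\sharp(s)\le M$. By (17), $\Gamma\le Mh^2$ and $\|d'-d\|\le2\sqrt M|h|$ for all $h$.

Let $z\in\Omega_sZ$ and $y=z-\hat z$, so that $\|y_i\|\le2R$. Since $\Omega_hz\in\Omega_{s+h}Z$, (8) gives $\langle d',\Omega_hy\rangle\le\Gamma\le Mh^2$. On the other hand, $d'-d\in H$ and (16) give
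$$\begin{aligned}\langle d',\Omega_hy\rangle&=\langle d,\Omega_hy\rangle+\langle d'-d,\Pi y\rangle+\langle d'-d,\Omega_hy-y\rangle\\&\ge\langle d,y\rangle+h\langle d,Wy\rangle-GRh^2-2\sqrt M|h|\,\|\Pi y\|-4R\sqrt Mh^2 .\end{aligned}$$
Now use $2\sqrt M|h|\,\|\Pi y\|\le Mh^2+\|\Pi y\|^2$, $4R\sqrt M\le M+4R^2$ and $\kappa\le M$. We obtain
$$h\langle d,Wy\rangle\le\Phi_d(y)+4Mh^2\qquad\text{for all real }h.$$
Optimizing over $h$ yields
$$\langle d,Wy\rangle^2\le16M\,\Phi_d(y). \tag{18}$$

*Step 3: probability of a bounded slope.* Haar measure is uniform along each orbit of the rotations in the $(j,j')$ plane. Along such an orbit, $\operatorname{tr}U_i$ equals a constant plus $b\cos(s-s_0)$, with $0\le b\le2$. The density of $U_i$ is proportional to $\exp(\operatorname{tr}U_i/\sigma^2)$.

Condition on the orbit and on the other rotations. The angle then has density proportional to $\exp(b\cos(s-s_0)/\sigma^2)$ on $[s_0-\pi,s_0+\pi]$. This density is unimodal. Since $b(1-\cos s)\le s^2$, it is bounded by
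$$\Big(\int_{-\pi}^\pi\exp(-s^2/\sigma^2)\,ds\Big)^{-1}\le\frac1\sigma .$$
By Lemma 1, $\varphi^\sharp$ exceeds $M$ at this angle with probability at most $160\kappa/(\sigma M)$. There are at most $mn^2/2$ triples $(i,j,j')$. So, outside an event whose probability is at most (15), inequality (18) holds for all triples and all $y\in Z-\hat z$.

*Step 4: the modulus.* Sum (18) over $j<j'$. Lagrange's identity gives
$$\|d_i\|^2\|y_i\|^2-\langle d_i,y_i\rangle^2\le8n^2M\,\Phi_d(y).$$
By (8), $0\le-\langle d_i,y_i\rangle\le\Phi_d(y)$. Also $-\langle d_i,y_i\rangle\le2GR\le2M$. Hence
$$\|d_i\|^2\|y_i\|^2\le9n^2M\,\Phi_d(y).$$
If $\|d\|\ge\rho$, choose $i$ with $\|d_i\|^2\ge\rho^2/m$. Since $\bar y=y_i-(\Pi y)_i$ and $\|\Pi y\|^2\le\Phi_d(y)$,
$$\|y\|^2\le2m\|y_i\|^2+3m\|\Pi y\|^2\le\frac{19m^2n^2M}{\rho^2}\,\Phi_d(y)=\frac{\Phi_d(y)}\eta .$$
Thus $c(e,d)\ge\eta$, which proves (15). ∎

### The proof of Proposition 1

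Let $\mathbb P'$ be the law under which $v$ has covariance $(1+1/N)\sigma^2I_H$. Let $p$ and $p'$ be the densities of $v$ under $\mathbb P$ and $\mathbb P'$. We have
$$\|v+w\|^2\le(1+1/N)(\|v\|^2+N\|w\|^2),\qquad(1+1/N)^{N/2}\le\exp(1/2).$$
It follows that
$$p(v)\le3p'(v+w)\qquad\text{if }\|w\|\le\sigma/\sqrt N. \tag{19}$$

Condition on $U$. For inner contacts take $B=I$. For $\ell\in\mathbb R$, define the Lipschitz map
$$\mathcal J_\ell(w)=P_E(w)+\ell B^{-1}(w-P_E(w)),\qquad w\in H.$$
Contacts $(e,d)$ correspond bijectively to points $w=e+d$, through $e=P_E(w)$. For $\ell\ge1$, the outer contact of $\mathcal J_\ell(e+d)$ is $(e,\ell d)$, so $\mathcal J_\ell$ is injective. A point with inner contact $(e,d)$ equals $\mathcal J_{-1}(e+d)$.

For almost every $w\notin E$, choose an orthonormal eigenbasis of $DP_E(w)$, with eigenvalues $\pi_j\in[0,1]$. One eigenvalue is zero, since $P_E$ is constant along the normal ray through $w$. Expanding the determinant by columns in this basis gives
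$$\det D\mathcal J_\ell(w)=\sum_{A\subset[N]}\ell^{|A|}\det\big((B^{-1})_{AA}\big)\prod_{j\in A}(1-\pi_j)\prod_{j\notin A}\pi_j .$$
By (10), $B^{-1}$ has positive definite symmetric part, so its principal minors are positive. The term with $A=\emptyset$ vanishes. Consequently
$$\det D\mathcal J_\ell\ge\ell\det D\mathcal J_1\ge0\qquad(\ell\ge1).$$
For $B=I$ we also have $|\det D\mathcal J_{-1}|=\prod_j|2\pi_j-1|\le1=\det D\mathcal J_1$.

Let $\mathcal J=\mathcal J_1$ for outer contacts and $\mathcal J=\mathcal J_{-1}$ for inner contacts. Let $\ell\ge1$, and let $Y$ be a Borel subset of $\{w:0<\operatorname{dist}(w,E)\le\rho_0/\ell\}$. On $Y$ we have $\|\mathcal J_\ell-\mathcal J\|\le2m\rho_0=\sigma/\sqrt N$. The area formula and (19) give
$$\int_{\mathcal J(Y)}p\le\frac3\ell\int_Y(p'\circ\mathcal J_\ell)\det D\mathcal J_\ell=\frac3\ell\int_{\mathcal J_\ell(Y)}p'. \tag{20}$$
Taking $\ell=1/\eta$ and the largest admissible $Y$ proves (11).

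Next, let $Y$ correspond to the contacts with $\rho_0/(2\ell)<\|d\|\le\rho_0/\ell$ and $c(e,d)<\eta$. By (9), each point of $\mathcal J_\ell(Y)$ has an outer contact with residual norm at least $\rho_0/2$ and modulus less than $\ell\eta$. Average (20) over $U$ and apply Lemma 4 under $\mathbb P'$:
$$\mathbb P\Big(\mathcal O,\ \frac{\rho_0}{2\ell}<\|d\|\le\frac{\rho_0}\ell,\ c(e,d)<\eta\Big)\le\frac3\ell\cdot\frac{4\Lambda_0\ell\eta}{\rho_0^2}=\frac{12\Lambda_0\eta}{\rho_0^2}.$$

Sum this over $\ell=2^j$ with $0\le j<\lceil\log_2(1/\eta)\rceil$. Smaller residuals contribute at most $3\eta$, by (11). Outer contacts with $\|d\|>\rho_0$ contribute at most $\Lambda_0\eta/\rho_0^2$, by Lemma 4. Since $\rho_0^{-2}\le4m^3n/\sigma^2$, (12) follows. ∎

### The proof of Theorem 1

Almost surely $v\notin\partial E$. The bound is trivial unless $\eta\le\min\{1/48,\rho_0^2/(8mR^2)\}$. In that range, Lemma 3 shows that $\gamma<\eta$ implies one of two events:

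- $v\notin E$ and the outer contact has modulus less than $2\eta$;
- $v\in\operatorname{int}E$ and the inner contact has $\|d\|\le\rho_0$ and modulus less than $48\eta$.

By (12),
$$\mathbb P(\gamma<\eta)=O\big(R^2m^7n^6\sigma^{-3}\,\eta\log(2/\eta)\big). \tag{21}$$
Letting $\eta\to0$ in (12) shows that the outer modulus is almost surely positive when $v\notin E$. Lemma 3(a) then gives uniqueness. ∎

### The proof of Theorem 2

Condition on $(U,v)$ with $v\notin E$ and positive modulus. The point $\hat x$ of Lemma 3(a) is a fixed vector plus $\bar u$, so it is Gaussian with covariance $(\sigma^2/m)I$. Apply Lemma 2 to $\psi$. With conditional probability at least $1-\delta/2$,
$$0\le\psi(\hat x+w)-\psi(\hat x)-\langle\nabla\psi(\hat x),w\rangle\le M\|w\|^2\quad\text{for all }w,\qquad M=\frac{80n^2\sqrt m\,L_\psi}{\sigma\delta}.$$
For $x=\hat x+w$ and $x^*\in\partial\psi(x)$, we have $\langle x^*,w\rangle\le\psi(\hat x+2w)-\psi(\hat x+w)$. Therefore
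$$D_\psi^{x^*}(x,\hat x)\le\psi(\hat x)-2\psi(\hat x+w)+\psi(\hat x+2w)\le4M\|w\|^2 .$$
Thus (5) holds with constant $\gamma/(8M)$. By Theorem 1, $\gamma\ge1/\mathfrak p$ outside an event of probability at most $\delta/2$. ∎

### The proof of Theorem 3

(a) We have $T_{\rm par}=I-\nabla F$ and $\operatorname{Fix}T_{\rm par}=\bar X$. For $z\in\bar X$, smoothness and convexity give
$$F(T_{\rm par}x)-\bar F\le\langle\nabla F(x),x-z\rangle-\tfrac12\|\nabla F(x)\|^2=\tfrac12\|x-z\|^2-\tfrac12\|T_{\rm par}x-z\|^2 .$$
Hence $\theta\ge\gamma$, and Theorem 1 applies.

For $T_{\rm cyc}$, let $\hat p$ be any cycle, with $\hat p_0=\hat p_m$ and $d_i=\hat p_{i-1}-\hat p_i$. Put $p_0=x$, $p_i=P_ip_{i-1}$ and $y_i=p_i-\hat p_i$. The projection inequality gives $\langle y_{i-1}-y_i+d_i,y_i\rangle\ge0$, so
$$\|y_{i-1}\|^2-\|y_i\|^2\ge\|y_{i-1}-y_i\|^2-2\langle d_i,y_i\rangle .$$
Write $y=(y_1,\dots,y_m)$ and $A=\sum_{i=1}^m\|y_{i-1}-y_i\|^2$. Summation yields
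$$\|x-\hat p_m\|^2-\|T_{\rm cyc}x-\hat p_m\|^2\ge A-2\langle d,y\rangle\ge A\ge\tfrac1m\|x-T_{\rm cyc}x\|^2. \tag{22}$$

If $C=\emptyset$, take the cycle given by the outer contact for $B=I-S$, and let $c$ be its modulus. By (6) and (8),
$$A-2\langle d,y\rangle\ge\frac2{m^2}\Phi_d(y)\ge\frac{2c}{m^2}\|y_m\|^2 .$$
By (12), almost surely $c>0$. Then $\hat p_m$ is the only fixed point, and $\theta\ge2c/m^2$.

If $C\neq\emptyset$, take the constant cycle at $P_C(x)$. Then (22) shows that $\operatorname{Fix}T_{\rm cyc}=C$. The second inequality in (6) gives $F(p_m)\le mA/4$. Hence $A\ge(2\gamma/m)\operatorname{dist}(p_m,C)^2$, and $\theta\ge2\gamma/m$.

The tail bound now follows from (12) and (21). Both operators are nonexpansive, so all iterates after $T^kx$ lie within $2\operatorname{dist}(T^kx,\operatorname{Fix}T)$ of it. Thus the iterates themselves converge linearly when $\theta>0$.

(b) By (22), or by firm nonexpansiveness of $T_{\rm par}$,
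$$\sum_k\|T^{k+1}x-T^kx\|^2\le m\operatorname{dist}(x,\operatorname{Fix}T)^2 .$$
Hence $k_\varepsilon\le m/\varepsilon^2$. Since $1+\theta\ge2^\theta$, we also have
$$\|T^{k+1}x-T^kx\|\le2\cdot2^{-\theta k/2}\operatorname{dist}(x,\operatorname{Fix}T).$$
So $k_\varepsilon\le L/\theta$ with $L=3\log_2(2/\varepsilon)$. By (a),
$$\mathbb E\,k_\varepsilon\le L+\int_L^{\max\{L,\,m/\varepsilon^2\}}\Lambda\frac Ls\log\frac{2s}L\,ds\le L+\Lambda L\log^2\frac{2m}{\varepsilon^2}.\qquad∎$$

### The proof of Proposition 2

Let $\delta\to0$ in Theorem 2. For almost every inconsistent instance, $\bar X=\{\hat x\}$ and (5) holds with some $\gamma_\psi>0$.

Given $x_k$, the block gradient has mean $\nabla F(x_k)$. Its second moment is at most $\frac1m\sum_i\|\nabla f_i(x_k)\|^2=2F(x_k)$. By (7) and convexity, the expected change of the Bregman distance is at most
$$-t_k(1-t_k/\mu)\big(F(x_k)-\bar F\big)+t_k^2\bar F/\mu .$$
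Now use $t_k\le\mu/2$ and (5). ∎

### The proof of Theorem 4

Rescaling $\psi$ does not change the primal iterates, so let $\mu=1$ and $t=1/12$. It suffices to bound the failure probability by an absolute multiple of $\delta$.

Put $r=\sqrt{nm/\delta}$ and $\rho=\delta\rho_0$. By Markov's inequality and (11), outside an event of probability at most $7\delta$,
$$\|u\|\le r,\qquad\operatorname{dist}(v,\partial E)>\rho. \tag{23}$$
Since $\hat x=\frac1m\sum_iP_i\hat x$, we then have $\|\hat x\|\le R+r$. By Assumption 2,
$$\psi(\hat x)\le\Delta:=\max_{\|x\|\le R+r+1}\psi(x)\le\mathfrak p .$$
Expectations below are over the sampled indices. A superscript $+$ denotes the value after one step.

*Case 1: $C=\emptyset$.* By Lemma 3(a), $\bar F>\rho^2/(2m)$. So the algorithm returns $x^{(0)}$ when $k\ge2m/\rho^2$. Assume the conclusion of Theorem 2, and put
$$d_i=\nabla f_i(\hat x),\qquad\mathcal S=\frac1m\sum_i\|q_i-d_i\|^2,\qquad\mathcal D=D_\psi^{x^*}(x,\hat x),\qquad\mathcal F=F(x)-\bar F .$$
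We have $\sum_id_i=0$. Convexity and smoothness give $\frac1m\sum_i\|\nabla f_i(x)-d_i\|^2\le2\mathcal F$. Given the current state, the direction $g=\nabla f_i(x)-q_i+\bar q$ therefore satisfies
$$\mathbb Eg=\nabla F(x),\qquad\mathbb E\|g\|^2\le4\mathcal F+2\mathcal S,\qquad\mathbb E\mathcal S^+\le\Big(1-\frac1m\Big)\mathcal S+\frac2m\mathcal F .$$
Combining these with (7), we get
$$\mathbb E[\mathcal D^++2mt^2\mathcal S^+]\le\mathcal D-(t-6t^2)\mathcal F+\Big(1-\frac1{2m}\Big)2mt^2\mathcal S .$$
Here $t-6t^2=1/24$ and $\mathcal F\ge\gamma_\psi\mathcal D$. Initially $\mathcal D=\psi(\hat x)\le\Delta$ and $\mathcal S=2\bar F\le(R+r)^2$. Thus
$$\mathbb E\|x^{(0)}-\hat x\|^2\le\mathfrak p(1-1/\mathfrak p)^k,$$
and Markov's inequality finishes this case.

*Case 2: $C\ne\emptyset$.* Given $U$, define the convex functions
$$V(w)=\inf\{\psi(x):x\in\cap_i(U_iK_i+w_i)\},\qquad\tilde V(w)=\inf_{w'}\Big\{V(w')+\frac{2\Delta}\rho\|w-w'\|\Big\}.$$
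The function $\tilde V$ is finite and $(2\Delta/\rho)$-Lipschitz, and it does not depend on $u$.

Under (23), $0\le V\le\Delta$ on the ball of radius $\rho$ about $u$. On the concentric ball of radius $\rho/2$, the subgradients of $V$ therefore have norm at most $2\Delta/\rho$, so $V=\tilde V$ there. Apply Lemma 2 to $\tilde V$. Outside a further event of probability at most $\delta$, the vector $\hat y=-\nabla V(u)$ exists and, for some $M\le\mathfrak p$,
$$V(u+w)\le V(u)-\langle\hat y,w\rangle+M\|w\|^2\qquad(\|w\|\le\rho/2). \tag{24}$$

Let $h_i$ be the support function of $C_i$. The dual gap is
$$\mathcal G(y)=\psi^*\Big(-\sum_iy_i\Big)+\sum_ih_i(y_i)+\psi(\hat x)=\sup_w\{V(u)-V(u+w)-\langle y,w\rangle\}.$$
It satisfies $\mathcal G(\hat y)=0$ and $\mathcal G(0)=\psi(\hat x)\le\Delta$. By (24),
$$\mathcal G(y)\ge\min\Big\{\frac{\|y-\hat y\|^2}{4M},\ \frac{\rho\|y-\hat y\|}4\Big\}.$$
Hence $\|y-\hat y\|^2\le M'\mathcal G(y)$ whenever $\mathcal G(y)\le\Delta$, where $M'=1+4M+16\Delta/\rho^2$.

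In mode 1 put $y_i=tq_i$, so that $x^*=-\sum_iy_i$. By Moreau's decomposition, the new value of $y_i$ minimizes
$$\zeta\mapsto-\langle x,\zeta-y_i\rangle+\frac1{2t}\|\zeta-y_i\|^2+h_i(\zeta)-h_i(y_i).$$
Since $t\le1$, this expression bounds the change in $\mathcal G$ from above. In particular, $\mathcal G$ never increases.

As in [28], substitute $\zeta=y_i+\alpha(\hat y_i-y_i)$ with $\alpha=t/M'$, average over $i$, and use convexity:
$$\mathbb E\mathcal G^+\le\mathcal G-\frac\alpha m\mathcal G+\frac{\alpha^2}{2tm}\|y-\hat y\|^2\le\Big(1-\frac t{2mM'}\Big)\mathcal G .$$
Since $h_i(y_i)\ge\langle y_i,\hat x\rangle$, we have $\mathcal G(y)\ge D_\psi^{x^*}(x,\hat x)\ge\frac12\|x-\hat x\|^2$. Therefore
$$\mathbb E\|x^{(1)}-\hat x\|^2\le\mathfrak p(1-1/\mathfrak p)^k .$$
For $k\ge\mathfrak p\log(2/\varepsilon)$, Markov's inequality gives $\|x^{(1)}-\hat x\|^2\le\min\{\varepsilon^2,2/k\}$ with probability at least $1-\delta$. Then $F(x^{(1)})\le\frac12\|x^{(1)}-\hat x\|^2\le1/k$, so $x^{(1)}$ is returned. ∎

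### The proof of Corollary 1

Put $r=\sqrt{2nm/\delta}$, so that $\|u\|\le r$ with probability at least $1-\delta/2$. Let $F'$ be the proximity function obtained from the truncated sets $K_i\cap\{\|x\|\le2R+r\}$, and let $\bar X'$ be its minimizer set. Then $F'\ge F$.

If $\|u\|\le r$ and $\|x\|\le R$, then
$$\|P_{K_i}(U_i^T(x-u_i))\|\le\|P_{K_i}(0)\|+R+r\le2R+r,$$
so $F'(x)=F(x)$. Suppose that $\bar X$ meets the open ball of radius $R$. Then $F$ and $F'$ have the same minimum, $\bar X'\subset\bar X$, and the two minimizer sets agree inside the ball. If $\bar X'$ is a single point, convexity forces $\bar X=\bar X'$. Theorems 1 and 2 for the truncated sets, each with failure probability $\delta/4$, now give both claims. ∎
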